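# Is the Winner of an Adaptive Trial the Best? An Isoperimetric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an experiment drops its worst arms along the way, how much must a $p$-value be adjusted before the last arm can be declared the best? For Gaussian outcomes with a common variance, we show that no adjustment is needed. Compare the winner with each rival by the ordinary two-sided $z$-test, using the data collected while both were in the trial, and report the largest $p$-value. This test has exactly its nominal size in finite samples, for every number of arms and every elimination schedule. It also verifies a selected set of arms and gives a confidence bound on their lead. We then show that elimination designs with this test outperform completely randomized trials for inference, both in finite-sample power and in error exponent. With $K$ arms and a fixed target power, they save a factor of order $\log K$ in sample size on every instance. These results resolve the testing problem left open by Imbens, Qin and Wager (2025).

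## 1 Introduction

Much of the appeal of a completely randomized trial (CRT) lies in how easy it is to analyze. Even the claim that the apparent winner is truly the best needs only a textbook test. Gutmann and Maymin (1987) showed that it suffices to compare the winner with the runner-up by a two-sided $z$-test, with no correction for the number of arms. Adaptive trials generally lose this simplicity, because the data determine both the hypothesis and the sample sizes used to test it.

Imbens, Qin and Wager (2025) proved that, with $K\ge3$ arms, CRTs are inadmissible for *choosing* an arm: simple batched arm elimination (BAE) designs have a larger error exponent on every instance. They left open how to attach a $p$-value to the choice. The answer matters for their conclusion, since a costly correction could cancel the gain from adapting.

We show that the correction can be omitted altogether. Consider the following *concurrent test*:

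1. Run any BAE design.
2. For each eliminated arm, take its data and the winner's data as they stood when that arm was eliminated.
3. Compute the usual two-sided, two-sample $p$-value for this pair.
4. Report the largest of these $K-1$ values.

Our main result, Theorem 6, says that this is a valid $p$-value against the hypothesis that the winner is not the best arm. At the 5% level the critical value is 1.96, however many arms and interim looks there are, and no smaller value is valid. Step 2 is essential. If the winner's full sample is used instead, the error rate can be arbitrarily close to one.

Section 2 defines the test and Section 3 establishes its validity. Section 4 compares its power with that of a CRT, and shows that conditioning on the realized design, a standard remedy for adaptivity, can reverse the comparison. Section 5 gives a worked example.

### 1.1 Problem formulation

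An experimenter assigns $T$ units sequentially to arms in $[K]=\{1,\dots,K\}$. She then chooses an arm $\hat I$ and decides whether to *certify* it, that is, to announce that its mean exceeds all the others. Unless stated otherwise, we use the following model.

**Assumption 1.** Outcomes are independent, and those of arm $k$ have law $\mathcal N(\theta_k,\sigma^2)$. The variance is known, and $\theta\in\mathbb R^K$ is arbitrary.

When the best arm is unique, we call it $I^*$ and write $\Delta_{\min}=\theta_{I^*}-\max_{k\ne I^*}\theta_k$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Definition 1 (Level and power).** A procedure has level $\alpha$ if
$$
\mathbb P_\theta\Big(\text{certify, and }\theta_{\hat I}\le\max_{k\ne\hat I}\theta_k\Big)\le\alpha\qquad\text{for all }\theta\in\mathbb R^K .
$$
At an instance with a unique best arm, its power is $\mathrm{Pow}_\theta=\mathbb P_\theta(\text{certify, and }\hat I=I^*)$.

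**Definition 2 (Exponents).** At a fixed level, the efficiency exponent and the certification exponent are
$$
\mathfrak e_\theta=\liminf_{T\to\infty}-\frac1T\ln\mathbb P_\theta(\hat I\ne I^*),
\qquad
\mathfrak c_\theta=\liminf_{T\to\infty}-\frac1T\ln(1-\mathrm{Pow}_\theta).
$$

The first agrees with the regret-based exponent of Imbens et al. (2025), because regret and error probability differ by bounded factors. The following benchmark applies to a CRT however it is analyzed.

**Proposition 1.** *Every level-$\alpha$ procedure that assigns $T/K$ units to each arm has $\mathfrak c_\theta\le\Delta_{\min}^2/(4K\sigma^2)$.*

*Proof.* Replace the two largest means by their average. The new instance has a tie at the top, so it leads to certification with probability at most $\alpha$. The Neyman–Pearson lemma gives $\mathrm{Pow}_\theta\le\Phi\big(\Phi^{-1}(\alpha)+\Delta_{\min}\sqrt{T/(2K)}/\sigma\big)$. ∎

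### 1.2 Related work

Testing whether the winner is the best is known as rank verification. The test of Gutmann and Maymin (1987) was complemented by a confidence bound in Stefansson, Kim and Hsu (1988). It was extended to exponential families by Hung and Fithian (2019) and to unequal variances by Goldwasser, Fithian and Hooker (2025). Sood (2025) treats selected sets and arbitrary Gaussian covariances. These are the closest results to ours, and all concern non-adaptive sampling. When the design has a single batch, Theorem 6 reduces to their unconditional guarantee for independent Gaussian arms of equal variance.

For adaptive experiments, Zhang, Janson and Murphy (2020), Hadad et al. (2021) and Niu and Ren (2025) give asymptotic inference for targets specified in advance. Two existing approaches can handle a selected winner.

The first combines time-uniform bounds with a union bound over arms (Garivier and Kaufmann, 2016; Howard et al., 2021); de Heide (2026) examines where this multiplicity enters. The resulting critical values grow with the number of arms. This does not affect error exponents, but it costs power at conventional levels.

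The second conditions on the selections made during the trial (Sampson and Sill, 2005; Lee et al., 2016; Chen and Andrews, 2023). Its guarantee is stronger than Definition 1, and Proposition 10 shows what that strength costs.

The designs we study include successive rejects (Audibert, Bubeck and Munos, 2010) and sequential halving (Karnin, Koren and Somekh, 2013). Recent work on fixed-budget designs, such as Goldberger (2026) and Khair and Komiyama (2026), concerns selection error rather than testing.

Our proof borrows three tools: the truncation argument of conditional inference, the stagewise ordering of group sequential analysis (Tsiatis, Rosner and Mehta, 1984), and the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). Unlike the non-adaptive proofs, it does not bound a conditional error rate by $\alpha$. It allows that rate to be large on some histories and shows that those histories are sufficiently rare.

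## 2 Batched arm elimination with the concurrent test

We allow the design to retain $m\in[K-1]$ arms; best-arm identification is the case $m=1$. There are $R=K-m$ elimination steps, with pre-specified cumulative sample sizes $1\le n_1\le\dots\le n_R$ per arm. Equal consecutive sizes mean that several arms leave after one batch. The budget is $T=\sum_r n_r+mn_R$, and a CRT is the case $n_1=\dots=n_R$.

Give each arm an infinite sequence of outcomes, revealed in order. The *score* $X_{k,r}$ is the mean of the first $n_r$ outcomes of arm $k$, whether or not they are observed. Its standard error is $s_r=\sigma/\sqrt{n_r}$. Throughout, $\alpha\in(0,1)$ and
$$
z=\Phi^{-1}(1-\alpha/2),\qquad a=\sqrt2\,z .
$$

**Algorithm 1 (BAE with the concurrent test).**

1. Start with all $K$ arms active.
2. For $r=1,\dots,R$, bring each active arm to $n_r$ observations. Drop the active arm $\ell_r$ with the lowest score, and record the *cut* $C_r=X_{\ell_r,r}$.
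3. For the set $\hat S$ of survivors, compute
$$
Z=\min_{j\in\hat S,\ r\le R}\frac{X_{j,r}-C_r}{\sqrt2\,s_r},
\qquad
L=\min_{j\in\hat S,\ r\le R}\big(X_{j,r}-C_r-as_r\big).
$$
4. Report the $p$-value $2\Phi(-Z)$. If it is at most $\alpha$, or equivalently $L\ge0$, certify $\hat S$ and report $L$ as a lower bound on the *lead*
$$
\Lambda=\min_{j\in\hat S}\theta_j-\max_{i\notin\hat S}\theta_i .
$$

The validity proof uses only the following property of the score paths $X_k=(X_{k,1},\dots,X_{k,R})$:
$$
X_k\sim\mathcal N(\theta_k\mathbf 1,\Sigma)\ \text{independently over }k,\qquad \Sigma_{rr}=s_r^2>0,\quad \Sigma_{qr}\ge0. \tag{1}
$$
It therefore also covers designs, such as sequential halving, that score arms on the latest batch alone. Ties between arms have probability zero and are ignored.

For $m=1$, it is tempting to use all of the winner's data through the pooled statistic
$$
Z^{\rm pool}=\min_{r\le R}\frac{X_{\hat I,R}-C_r}{\sqrt{s_R^2+s_r^2}} .
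$$
No universal critical value makes this test valid.

**Proposition 2.** *For all $z,\eta>0$ there are a number of arms, a BAE design and an instance with $\mathbb P_\theta(Z^{\rm pool}\ge z,\ \hat I\ne I^*)\ge1-\eta$.*

The proof is in Appendix C.

## 3 Validity of the concurrent test

Label the arms so that $\theta_1\ge\dots\ge\theta_K$, and let $P_k$ be the law of $X_k$. Call $B\subseteq\mathbb R^R$ an *upper set* if it is closed under increasing coordinates. For such sets,
$$
P_1(B)\ge\dots\ge P_K(B). \tag{2}
$$
The history $H=(\ell_r,C_r)_{r\le R}$ determines the upper sets
$$
A_r=\{x:x_q>C_q\text{ for }q\le r\},\qquad
A^+=\{x:x_q\ge C_q+as_q\text{ for }q\le R\}.
$$
Thus $P_k(A_r)$ is a positive random variable: the chance that a fresh copy of arm $k$ would clear the first $r$ realized cuts. Certification means that every survivor's path lies in $A^+$.

For $0<p<1$, define
$$
Q(p)=\Phi\big(\Phi^{-1}(p)-a\big),\qquad g(p)=Q(p)/p .
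$$
The derivative $Q'(p)=\exp\{a\Phi^{-1}(p)-a^2/2\}$ is increasing and $Q(0+)=0$. Hence $Q$ is convex and $g$ is increasing. For independent standard normals $\xi,\xi'$,
$$
\int_0^1Q(p)\,dp=\mathbb P(\xi'\le\xi-a)=\alpha/2. \tag{3}
$$

The first lemma says that an arm that is unlikely to clear the cuts is unlikely to clear them comfortably, even given that it clears them. The bound does not depend on the number of cuts.

**Lemma 3.** *Given $H$, the paths $X_j$, $j\in\hat S$, are independent with laws $P_j(\,\cdot\mid A_R)$. Moreover, for every arm $k$,*
$$
P_k(A^+)/P_k(A_R)\le g\big(P_k(A_R)\big).
$$

A false certification is therefore likely only on histories whose cuts are easy to clear. But easy cuts rarely eliminate a good arm. The next lemma quantifies this.

**Lemma 4.** *Let $G$ be a nonempty set of at most $m+1$ arms. Let $\rho$ be the first step that drops a member of $G$, with $\rho=\infty$ if there is none. Condition on the paths of the arms outside $G$. There are upper sets $B_t$, $0<t<1$, determined by those paths, with the following properties.*

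*(i) Each $p_k(t)=P_k(B_t)$ takes values in $(0,1)$, is absolutely continuous and nonincreasing, and has limits $1$ at $t=0$ and $0$ at $t=1$.*

*(ii) For all nonnegative measurable functions $F_i$, writing $p=(p_k)_{k\in G}$,*
$$
\mathbb E\Big[\mathbf 1\{\rho\le R\}\,F_{\ell_\rho}\big((P_k(A_\rho))_{k\in G}\big)\,\Big|\,(X_k)_{k\notin G}\Big]
\le\sum_{i\in G}\int F_i(p)\prod_{k\in G\setminus\{i\}}p_k\,(-dp_i).
$$

The schedule and the remaining arms enter the right side only through the curve $p$. The last lemma gives a bound that holds for every such curve.

**Lemma 5.** *Let $p_1\ge\dots\ge p_{m+1}$ satisfy Lemma 4(i). For $i\in[m+1]$, put*
$$
F_i(p)=g(p_{m+1})\prod_{k\le m,\ k\ne\min(i,m)}g(p_k). \tag{4}
$$
*Then*
$$
\sum_{i=1}^{m+1}\int F_i(p)\prod_{k\ne i}p_k\,(-dp_i)\le\alpha .
$$

For a single winner, Lemma 5 takes one line. Since $p_2\le\sqrt{p_1p_2}$, the sum is
$$
\int g(p_2)\,\big(-d(p_1p_2)\big)\le\int_0^1g(\sqrt y)\,dy=2\int_0^1Q(p)\,dp=\alpha .
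$$
All three lemmas are proved in Appendix A. Together they give our main result.

**Theorem 6 (No adjustment is needed).** *Under (1), for every $K\ge2$, $m\in[K-1]$ and $\theta\in\mathbb R^K$,*
$$
\mathbb P_\theta\big(L\ge\max(\Lambda,0)\big)\le\alpha . \tag{5}
$$
*Moreover, for every elimination schedule,*
$$
\sup_{\theta\in\mathbb R^K}\mathbb P_\theta\big(2\Phi(-Z)\le\alpha,\ \Lambda\le0\big)=\alpha . \tag{6}
$$

*Proof.* Let $E$ be the event in (5) and take $G=[m+1]$. Only $m$ arms survive, so $\rho\le R$. Put $i=\ell_\rho$ and $\pi_k=P_k(A_\rho)$. By (2), $\pi_1\ge\dots\ge\pi_K$. We claim that, with $F_i$ as in (4),
$$
\mathbb P(E\mid H)\le F_i(\pi_1,\dots,\pi_{m+1}). \tag{7}
$$

On $E$, every survivor's path lies in $A^+$. Since $A_R\subseteq A_\rho$ and $g$ is increasing, Lemma 3 gives
$$
\mathbb P(E\mid H)\le\prod_{j\in\hat S}g(\pi_j). \tag{8}
$$
There are three cases.

- If $i\le m$, then $\hat S$ omits $i$. Among such sets, the product in (8) is largest at $[m+1]\setminus\{i\}$, where it equals $F_i$.
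- If $i=m+1$ and $\hat S\ne[m]$, the product is at most its value at $[m-1]\cup\{m+1\}$, which is $F_{m+1}$.
- If $\hat S=[m]$, then $i=m+1$ and $\Lambda=\theta_m-\theta_{m+1}\ge0$. The event $E$ requires $X_m-\Lambda\mathbf 1\in A^+$. By Lemma 3 and (2), this has conditional probability
$$
\frac{P_{m+1}(A^+)}{P_m(A_R)}\le\frac{P_{m+1}(A^+)}{P_{m+1}(A_R)}\le g(\pi_{m+1}).
$$
Using this in place of the factor $g(\pi_m)$ in (8) gives $F_{m+1}$.

This proves (7). Take expectations, bound the expectation of the right side by Lemma 4, and apply Lemma 5, whose ordering hypothesis follows from (2). This proves (5), and hence the upper bound in (6).

For equality, let $m-1$ means equal $M$, two equal $0$, and the rest equal $-M$. As $M\to\infty$, with probability tending to one, the last step decides between arms $m$ and $m+1$, the lead is zero, and $Z=|X_{m,R}-X_{m+1,R}|/(\sqrt2s_R)$. The probability in (6) then tends to $\alpha$. ∎

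The next corollary, proved in Appendix B, gives three variants for use in practice.

**Corollary 7.**

*(a) (Unknown variance and time effects.) Suppose the outcomes of arm $k$ in batch $b$ have law $\mathcal N(\theta_k+\tau_b,\sigma^2)$, with $\tau_b$ and $\sigma$ unknown. Let $\hat\sigma^2$ be the pooled variance within arm-by-batch cells, with $\nu\ge1$ degrees of freedom. Then (5) holds with $\hat\sigma$ in place of $\sigma$ and the $1-\alpha/2$ quantile of Student's $t_\nu$ in place of $z$.*

*(b) (Strict suboptimality.) For $m=1$,*
$$
\mathbb P_\theta\Big(Z\ge z,\ \theta_{\hat I}<\max_k\theta_k\Big)\le\psi(z):=\int_0^1g(p)\,dp ,
$$
*and $\psi(z)/\Phi(-z)\to1$ as $z\to\infty$.*

*(c) (Other outcome families.) Let $m=1$, fix $K$, and let each $n_r/T$ have a positive limit. Suppose the outcome laws are indexed by their mean in a compact interval, with a continuous positive variance function and bounded fourth moments. With $\sigma^2$ replaced by the winner's sample variance, the test has level $\alpha+o(1)$ as $T\to\infty$, uniformly in $\theta$.*

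By part (b), if certifying an arm tied for best is not counted as an error, even the one-sided $p$-value is nearly valid in the tail. Part (c) covers binary outcomes with success probabilities bounded away from zero and one.

## 4 CRT-dominating inference

We now take $m=1$ and compare designs by their power. The *drop-one design* of Imbens et al. (2025) spreads $\beta T$ units evenly over all arms, drops the worst arm, and spreads the remaining units evenly over the others. We consider budgets for which the sample sizes are integers. The proofs for this section are in Appendix D.

Theorem 6 lets this design use the same critical value as a CRT. As a result, even a small gain in sample size becomes a gain in power.

**Theorem 8 (Finite samples).** *Let $K\ge3$ and $\alpha\le0.1$. There is $\beta_0=\beta_0(K,\alpha)<1$ such that the following holds for every $\beta\in[\beta_0,1)$ and every budget $T$. At every instance where the CRT with the Gutmann–Maymin test has power at least $1/2$, the drop-one design with the concurrent test has strictly greater power.*

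In large samples, the comparison extends to every test that could follow a CRT.

**Theorem 9 (Exponents).** *For every BAE design with the concurrent test and every instance with a unique best arm,*
$$
1-\mathrm{Pow}_\theta\le(K-1)\,\Phi\Big(\Phi^{-1}\big(\mathbb P_\theta(\hat I\ne I^*)\big)+a\Big),
\qquad\text{and}\qquad \mathfrak c_\theta=\mathfrak e_\theta .
$$

Imbens et al. (2025, Theorem 5) show that $\mathfrak e_\theta>\Delta_{\min}^2/(4K\sigma^2)$ at every such instance whenever the fixed fractions $n_r/T$ satisfy
$$
\min_{r\le K-1}\ \frac{n_r}{T}\cdot\frac{K-r}{K-r+1}>\frac1{2K}.
$$
For the drop-one design, this means $K/(2(K-1))<\beta<1$. By Theorem 9 and Proposition 1, these designs have a strictly larger certification exponent than any level-$\alpha$ analysis of a CRT, on every instance with a unique best arm. Thus CRTs remain large-deviation inadmissible when a $p$-value is required.

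For the drop-one design, this conclusion is out of reach of conditional inference.

**Proposition 10.** *Consider the drop-one design with $K\ge3$ and $K/(2(K-1))\le\beta<1$. Suppose a procedure has false-certification probability at most $\alpha$ conditionally on $\ell_1$, at every instance. Then at $\theta=(\Delta,0,\dots,0)$, with $\Delta>0$,*
$$
\mathfrak c_\theta\le\frac{(1-\beta)\Delta^2}{2(K-1)\sigma^2}<\frac{\Delta^2}{4K\sigma^2}.
$$

Finally, the gain at a fixed target power grows without bound in $K$. The *halving design* with parameter $N$ has $\lfloor\log_2K\rfloor$ batches. Batch $b$ gives $N$ more units to each active arm and keeps the $\lfloor K/2^b\rfloor$ arms with the highest cumulative means. It uses at most $2KN$ units.

**Theorem 11 (Many arms).** *For $\alpha,\eta\in(0,1)$ there is $C=C(\alpha,\eta)$ such that the following holds for all $K\ge2$ and $T=nK$. The halving design with $N=\lceil Cn/\log_2K\rceil$ uses at most*
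$$
2CT/\log_2K+2K
$$
*units. With the concurrent test, it has power at least $1-\eta$ at every instance where a CRT with $T$ units ranks the unique best arm first with probability at least $2/3$.*

*If $\alpha<1-\eta$, every level-$\alpha$ procedure with this power guarantee needs at least $cT/\log_2K$ units, for some $c=c(\alpha,\eta)>0$.*

Here the CRT is asked only to select the best arm, while the adaptive design must also certify it. That halving can remove a factor $\log K$ from worst-case selection bounds goes back to Even-Dar, Mannor and Mansour (2006).

## 5 Numerical example

We illustrate the calculation on hypothetical data, with $K=4$, $\sigma=1$, $T=3600$ and the drop-one design with $\beta=2/3$.

| Arm | Mean after 600 units | Mean after 1000 units | $z$-statistic of A against this arm |
|---|---|---|---|
| A | 0.31 | 0.32 | |
| B | 0.24 | 0.22 | $0.10/\sqrt{2/1000}=2.24$ |
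| C | 0.21 | 0.20 | $0.12/\sqrt{2/1000}=2.68$ |
| D | 0.18 | dropped | $0.13/\sqrt{2/600}=2.25$ |

The comparison with D uses A's first-batch mean. We obtain $Z=2.24$ and a $p$-value of $0.025$. At the 5% level, arm A is certified as the best, with a lead of at least $L=0.012$.

## Appendix A. Proofs of Lemmas 3–5

We use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). If $\gamma$ is standard Gaussian measure on $\mathbb R^d$, $U$ is a Borel set, and $U^\delta$ is its open Euclidean $\delta$-neighborhood, then
$$
\gamma(U^\delta)\ge\Phi\big(\Phi^{-1}(\gamma(U))+\delta\big). \tag{9}
$$

### A.1 Proof of Lemma 3

Fix an elimination order $(i_1,\dots,i_R)$. It occurs exactly when two conditions hold:

- $X_{i_q,r}>X_{i_r,r}$ for all $r<q\le R$;
- every other arm's path lies in $\{x:x_r>X_{i_r,r}\text{ for }r\le R\}$.

The first condition involves only the dropped arms. Given their paths, the second restricts each survivor separately to $A_R$. Hence, given the order and the dropped arms' paths, the survivors are independent with laws $P_j(\,\cdot\mid A_R)$. These laws depend only on $H$, which proves the first claim.

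For the second claim, fix the cuts and represent $P_k$ as the law of $\theta_k\mathbf 1+\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. Coordinate $r$ is an $s_r$-Lipschitz function of $\xi$. So the open $a$-neighborhood of the preimage of $A^+$ lies in the preimage of $A_R$. By (9), $P_k(A^+)\le Q(P_k(A_R))$. ∎

### A.2 Proof of Lemma 4

At least $R-1$ arms lie outside $G$. Run the first $R-1$ elimination steps on those arms alone, and call the resulting cuts $c_1,\dots,c_{R-1}$. Set $c_R=\infty$. Under our conditioning these are constants. For $r\le R$ and real $c\le c_r$, define
$$
B(r,c)=\{x:x_q>c_q\text{ for }q<r,\ x_r>c\}.
$$

These upper sets shrink as $(r,c)$ increases lexicographically. As $c\downarrow-\infty$, the set $B(1,c)$ increases to $\mathbb R^R$, and $B(r+1,c)$ increases to $B(r,c_r)$. As $c\uparrow\infty$, the set $B(R,c)$ decreases to the empty set.

Each $P_k(B(r,c))$ is Lipschitz in $c$, because $X_{k,r}$ has a bounded density. It is less than one. It is also positive, because the support of $P_k$ contains a line in the strictly positive direction $\Sigma\mathbf 1$. Mapping the $R$ ranges of $c$ smoothly onto consecutive subintervals of $(0,1)$ gives a family $B_t$ satisfying (i).

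Suppose that $\rho=r$ and $\ell_\rho=i$. The first $r-1$ steps dropped arms outside $G$, so they agree with the run on those arms alone. Hence $A_\rho=B(r,X_{i,r})$, and
$$
X_{i,q}>c_q\ \ (q<r),\qquad X_{i,r}<c_r,\qquad X_k\in B(r,X_{i,r})\ \ (k\in G\setminus\{i\}).
$$
The law of $X_{i,r}$, restricted to the first of these events, is the measure $-d_cP_i(B(r,c))$. Given $X_i$ with $X_{i,r}=c$, the third event has probability $\prod_{k\in G\setminus\{i\}}P_k(B(r,c))$. Multiply by $F_i$, integrate over $c<c_r$, and sum over $r$ and $i$ to obtain (ii). ∎

### A.3 Proof of Lemma 5

We first show that $h=g/Q'$ is nonincreasing. With $x=\Phi^{-1}(p)$,
$$
h(p)=\frac{M(x-a)}{M(x)},\qquad\text{where}\quad M(x)=\frac{\Phi(x)}{\phi(x)}=\int_0^\infty e^{xy-y^2/2}\,dy .
$$
By Hölder's inequality $M$ is log-convex, so this ratio is nonincreasing.

Write
$$
u=p_m,\qquad v=p_{m+1},\qquad w=\sqrt{uv},\qquad \Pi=\prod_{k<m}Q(p_k).
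$$
All four functions are nonincreasing, and $v\le w\le u$. Let $d\omega=\sum_iF_i(p)\prod_{k\ne i}p_k\,(-dp_i)$. We must bound the total mass of $\omega$.

The terms $i=m$ and $i=m+1$ add up to $g(v)\,\Pi\,(-d(uv))$. For $i<m$ we have $Q'(p_i)\ge Q'(u)$, so the remaining terms satisfy
$$
Q(u)Q(v)\sum_{i<m}\ \prod_{k<m,\,k\ne i}Q(p_k)\,(-dp_i)
\le\frac{Q(u)Q(v)}{Q'(u)}(-d\Pi)=g(v)h(u)w^2(-d\Pi).
$$
Using $g(v)\le g(w)$ and $h(u)\le h(w)$, we get
$$
d\omega\le g(w)\big[2w\Pi\,(-dw)+h(w)w^2(-d\Pi)\big]
=\frac{-d\big(\Pi\,Q(w)^2\big)}{Q'(w)} .
$$

Define the function $b$ by $Q(b)^2=\Pi\,Q(w)^2$. It is locally absolutely continuous and decreases from $1$ to $0$. Since $\Pi\le1$, we have $b\le w$, and so $Q'(b)\le Q'(w)$. Therefore
$$
d\omega\le\frac{2Q(b)Q'(b)}{Q'(w)}(-db)\le2Q(b)(-db).
$$
By (3), the total mass is at most $\alpha$. ∎

## Appendix B. Proof of Corollary 7

**(a)** Batch effects shift all scores at a given step by the same amount. They therefore change neither the eliminations nor $L$, and they do not affect $\hat\sigma$. So we may set them to zero.

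The schedule fixes the number and sizes of the observed cells, and hence $\nu$. Given all cell means, observed or not, the residual sum of squares in the observed cells has law $\sigma^2\chi^2_\nu$. Thus $\hat\sigma$ is independent of the scores. Let $t$ be the Student quantile. Conditionally on $\hat\sigma$, apply Theorem 6 with critical value $t\hat\sigma/\sigma$. The error probability is at most $\mathbb E[2\Phi(-t\hat\sigma/\sigma)]=\alpha$.

**(b)** Take $G=\{1\}$. A suboptimal winner implies $\rho\le R$. On that event, Lemma 3 and (2) give $\mathbb P(Z\ge z\mid H)\le g(P_1(A_\rho))$. Lemma 4 then bounds the error probability by $\psi(z)$.

For fixed $u\in(0,1)$, splitting the integral at $u$ and using (3) gives
$$
\Phi(-z)\le\psi(z)\le g(u)+\Phi(-z)/u .
$$
Here $g(u)=\Phi(\Phi^{-1}(u)-\sqrt2z)/u=o(\Phi(-z))$. Let $z\to\infty$ and then $u\uparrow1$.

**(c)** Take any sequence of instances $\theta^T$. After passing to a subsequence and relabeling, we may assume that:

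- $\theta_1^T$ is a largest mean and converges;
- $\sqrt T(\theta_1^T-\theta_k^T)\to d_k\in[0,\infty]$ for each $k$;
- the set $W$ of arms that are not uniquely best does not depend on $T$.

With probability tending to one, the arms with $d_k=\infty$ are dropped first. If only arm 1 has finite $d_k$, then it is uniquely best and wins with probability tending to one.

Otherwise, let $K'\ge2$ arms have finite $d_k$. Their variances and sample variances have a common positive limit. By Lyapunov's central limit theorem, their scores at the last $K'-1$ steps, centered at $\theta_1^T$ and scaled by $\sqrt T$, converge to model (1) with means $-d_k$. No member of $W$ is uniquely best in this limit.

Omitting the comparisons at earlier steps can only increase $Z$. After this omission, the event $\{Z\ge z,\ \hat I\in W\}$ has a null boundary in the limit model. By Theorem 6, its limiting probability is at most $\alpha$. ∎

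## Appendix C. Proof of Proposition 2

Choose $M\ge2$ with $\sum_{k>M}\Phi(z)^k<\eta/3$, and then $K>M$ with $M/K<\eta/3$. Put $J=K-M$ and $\sigma=1$. For an integer $N$, set
$$
n_r=N^{2r}\ \ (r\le J),\qquad n_r=N^{2J+4}\ \ (r>J),\qquad \theta_k=-k/N^{J+1},
$$
and let $N\to\infty$.

The variables $\sqrt{n_r}X_{k,r}$, for $r\le J$ and $k\le K$, converge jointly to independent standard normals. By symmetry, arm 1 survives the first $J$ steps with limiting probability $M/K$.

For $r\le J$, we have $\sqrt{n_r}\max_k|X_{k,R}|\to0$ in probability and $s_R/s_r\to0$. So the $r$th term of $Z^{\rm pool}$ converges in law to minus the minimum of $K-r+1$ independent standard normals. It is below $z$ with limiting probability $\Phi(z)^{K-r+1}$.

For $r>J$, distinct means are at least $N$ standard errors apart, so the $r$th term tends to infinity in probability. A union bound gives $\liminf_N\mathbb P(Z^{\rm pool}\ge z,\ \hat I\ne1)\ge1-2\eta/3$. ∎

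## Appendix D. Proofs for Section 4

Throughout, arm 1 is the unique best arm and, by rescaling, $\sigma=1$.

### D.1 Proof of Theorem 8

Put $n=T/K$ and $\varepsilon=(1-\beta)/(K-1)$. The two cumulative sample sizes are $t_1n$ and $t_2n$, where $t_1=1-(K-1)\varepsilon$ and $t_2=1+\varepsilon$.

For $k\ge2$, let $D_k=\sqrt n(\theta_1-\theta_k)$ and $D=\min_kD_k$. Let $\xi_k(t)$ be the standardized error in the mean of the first $tn$ outcomes of arm $k$, and define
$$
V_k(t)=\sqrt t\,D_k-a+\xi_1(t)-\xi_k(t).
$$
Vector inequalities below are coordinatewise. Write the CRT's power as $\mathbb P(V(1)\ge0)=\Phi(x)$. By hypothesis, and by considering the runner-up alone, $0\le x\le(D-a)/\sqrt2$. In particular $D\ge a$.

The drop-one design certifies arm 1 whenever $V(t_2)\ge0$ and some $V_k(t_1)\ge0$. Its power therefore exceeds the CRT's by at least $\mathrm{Gain}-\mathrm{Loss}$, where
$$
\mathrm{Gain}=\mathbb P(V(t_2)\ge0)-\Phi(x),\qquad
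\mathrm{Loss}=\mathbb P\big(V(t_1)<0\le V(t_2)\big).
$$

*The gain.* Let $\delta=(\sqrt{t_2}-1)a/\sqrt2$. Passing from $t=1$ to $t_2$ leaves the law of the noise unchanged and raises the mean of each $V_k$ by at least $\sqrt2\delta$. Each $V_k$ is $\sqrt2$-Lipschitz in the noise, so (9) gives
$$
\mathrm{Gain}\ge\Phi(x+\delta)-\Phi(x)\ge\frac{\delta}{\sqrt{2\pi}}\exp\Big\{-\frac{(D-a+\sqrt2\delta)^2}{4}\Big\}. \tag{10}
$$

*The loss.* Keep only $d=\min(K-1,3)$ coordinates of $V$, and let $D'$ be the largest $D_k$ among them. Put
$$
\mu=(\sqrt{t_1}D-a)_+,\qquad \mu'=(\sqrt{t_1}D'-a)_+ .
$$
These coordinates have covariance $I+\mathbf 1\mathbf 1^\top$. One coordinate has variance $2$, and an average of two has variance $3/2$. By Cauchy–Schwarz, the squared Mahalanobis distance from the mean of $V(t_1)$ to the negative orthant is at least $\max(2\mu^2/3,\ \mu'^2/2)$. On that orthant, the density of $V(t_1)$ is therefore at most
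$$
c_d\,e^{-\max(\mu^2/3,\ \mu'^2/4)}\le c_d\,e^{-0.3\mu^2-\mu'^2/40},
\qquad c_d=(2\pi)^{-d/2}(d+1)^{-1/2}.
$$

Let $\kappa=\sqrt{t_1/t_2}$ and $\tau=\sqrt{1-\kappa^2}$. Separating the two batches gives
$$
V_k(t_2)=\kappa V_k(t_1)+\sqrt{t_2}\,\tau^2D_k-a(1-\kappa)+\tau\zeta_k ,
$$
where $\zeta$ is independent of $V(t_1)$ and each $\zeta_k\sim\mathcal N(0,2)$. Given $\zeta$, the loss event confines $V(t_1)$ to a box in the negative orthant. Its $k$th side has length at most $(\tau/\kappa)\big((\zeta_k)_++\sqrt{t_2}\tau D'\big)$.

Let $v_d=(\mathbb E(\zeta_k)_+^d)^{1/d}$. Bound the expected volume of the box by the inequalities of Hölder and Minkowski, and divide by (10):
$$
\frac{\mathrm{Loss}}{\mathrm{Gain}}\le
\frac{c_d\sqrt{2\pi}\,\tau^d}{\kappa^d\delta}\cdot
\Big[(v_d+\sqrt{t_2}\tau D')^d\,e^{-\mu'^2/40}\Big]\cdot
\exp\Big\{\frac{(D-a+\sqrt2\delta)^2}{4}-0.3\mu^2\Big\}.
$$

Now let $\varepsilon\to0$. The middle factor is at most $v_d^d+o(1)$ uniformly in $D'$, because $D'^je^{-\mu'^2/40}$ is bounded for $j\le d$ and $t_1\ge1/2$.

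The exponent in the last factor is at most $(\mu+o(1))^2/(4t_1)-0.3\mu^2$, where the $o(1)$ term does not depend on $D$. The supremum of this expression over $\mu\ge0$ tends to zero.

Finally, $\tau^2\sim K\varepsilon$ and $\delta\sim\varepsilon a/(2\sqrt2)$. If $K\ge4$, then $d=3$ and the first factor tends to zero. If $K=3$, then $d=2$, $v_2=1$, and the first factor tends to $2\sqrt{3/\pi}/a$. This is below $0.85$, since $\alpha\le0.1$ gives $a>2.32$. Hence $\mathrm{Loss}<\mathrm{Gain}$ for all sufficiently small $\varepsilon>0$, uniformly in $\theta$ and $T$. ∎

### D.2 Proof of Theorem 9

Run all $K-1$ elimination steps on arms $2,\dots,K$ alone, obtaining cuts $c_1,\dots,c_{K-1}$. Arm 1 wins the actual trial exactly when $X_{1,r}>c_r$ for all $r$, and then $C_r=c_r$. It wins and is certified exactly when $X_{1,r}\ge c_r+as_r$ for all $r$.

Condition on the other arms, and let $U$ be the conditional probability that arm 1 loses. For each $r$ we have $\Phi((c_r-\theta_1)/s_r)\le U$. So the conditional probability that $X_{1,r}<c_r+as_r$ is at most $\Phi(\Phi^{-1}(U)+a)=Q^{-1}(U)$. Since $Q^{-1}$ is concave, a union bound and Jensen's inequality give the stated inequality.

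For each $\eta\in(0,1)$, Gaussian tail estimates give a constant $C_{\eta,a}$ with $Q^{-1}(u)\le C_{\eta,a}u^{1-\eta}$ on $(0,1)$. Hence $\mathfrak c_\theta\ge(1-\eta)\mathfrak e_\theta$ for every $\eta$. Conversely, $1-\mathrm{Pow}_\theta\ge\mathbb P_\theta(\hat I\ne1)$, so $\mathfrak c_\theta\le\mathfrak e_\theta$. ∎

### D.3 Proof of Proposition 10

Let $\lambda=(\Delta,-\Delta,\Delta,0,\dots,0)$. This instance has a tie at the top, so every certification under $\lambda$ is false. Let $E_1=\{\ell_1=3\}$. This event occurs if arm 3 has a negative first-batch mean and all other arms have positive ones. Thus
$$
\mathbb P_\lambda(E_1)\ge2^{-K}\Phi(-\Delta\sqrt{n_1})^2=e^{-n_1\Delta^2-o(T)} .
$$

Let $n'=(1-\beta)T/(K-1)$, and let $S$ be the sum of arm 2's $n'$ second-batch outcomes. Choose $c$ with $\Phi(-c)=(1-\alpha)/2$. Let $E_2$ be the event that $E_1$ occurs, nothing is certified, and $S\ge-n'\Delta-c\sqrt{n'}$. Since $S$ is independent of $E_1$, conditional validity gives
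$$
\mathbb P_\lambda(E_2)\ge\tfrac12(1-\alpha)\,\mathbb P_\lambda(E_1).
$$

On $E_2$ we have $X_{2,1}\ge X_{3,1}$, so the log-likelihood ratio of the observed data satisfies
$$
\ln\frac{d\mathbb P_\theta}{d\mathbb P_\lambda}
=n_1\Delta(X_{2,1}-X_{3,1})+n_1\Delta^2+\Delta S+\frac{n'\Delta^2}2
\ge n_1\Delta^2-\frac{n'\Delta^2}2-c\Delta\sqrt{n'} .
$$
Therefore $1-\mathrm{Pow}_\theta\ge\mathbb P_\theta(E_2)\ge e^{-n'\Delta^2/2-o(T)}$, which is the first inequality. The second follows from $1-\beta\le(K-2)/(2(K-1))$ and $K(K-2)<(K-1)^2$. ∎

### D.4 Proof of Theorem 11

*What the CRT's success implies.* Order the means decreasingly and put $D_j=\sqrt n(\theta_1-\theta_j)$. Comparing arm 1 with arm 2 alone gives $D_j\ge D_2\ge\sqrt2\,\Phi^{-1}(2/3)>0$.

The CRT also fails if arm 1's standardized error is negative and that of one of arms $2,\dots,j$ exceeds $D_j$. Hence $\frac12(1-\Phi(D_j)^{j-1})\le\frac13$, which implies $\Phi(-D_j)\le(\ln3)/(j-1)$. Using this bound for large $j$ and the previous one for small $j$, we obtain a universal $c_0>0$ with
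$$
D_j^2\ge c_0\ln j\qquad(2\le j\le K). \tag{11}
$$

*One batch.* Take $C=18\gamma/c_0$, where $\gamma>\max(4,5a^2)$ will be chosen below. Put $\lambda=\log_2K$ and $B=\lfloor\lambda\rfloor$. Fix a batch $b\le B$, and set
$$
t=b/\lambda,\qquad q=\lfloor K/2^b\rfloor,\qquad J=\lfloor q/2\rfloor+2,\qquad \mu_b=\min(b,B-b+1).
$$
Then $2\le J\le K$ and $J>K/2^{b+1}$. So $\log_2J\ge\max(1,\lambda-b-1)\ge(\lambda-b+1)/3$. Since $\max(b,\lambda-b+1)\ge\lambda/2$, it follows that
$$
t\log_2J\ge\mu_b/6. \tag{12}
$$

Let $y_j=\sqrt{bN}(\theta_1-\theta_j)$, and let $\xi_j$ be the standardized error in the mean of the first $bN$ outcomes of arm $j$. By (11), $y_j^2\ge18\gamma t\ln j$. With (12), this gives $y_j\ge3a$ for $j\ge J$.

Suppose arm 1 enters batch $b$ and is then dropped, or exceeds one of that batch's cuts by less than $a$ standard errors. Then at least $q$ other arms satisfy $\xi_j-\xi_1>y_j-a$. At least $q/2$ of them have $j\ge J$. So either $\xi_1<-y_J/3$, or at least $q/2$ arms $j\ge J$ have $\xi_j>y_j/3$. By Gaussian tail bounds and Markov's inequality, the probability of this failure is at most
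$$
J^{-\gamma t}+\frac2q\sum_{j=J}^Kj^{-\gamma t}
\le J^{-(\gamma-4)t}\Big(1+\frac2q\sum_{j=1}^Kj^{-4t}\Big).
$$

The last sum is at most $2K^{1-t}$. For $t\le1/2$, compare it with $\int_0^Kx^{-t}dx$; for $t>1/2$, compare it with $\sum_jj^{-2}$. Also $K^{1-t}=K/2^b\le2q$. By (12), the failure probability is therefore at most $9\cdot2^{-(\gamma-4)\mu_b/6}$.

*All batches.* Each positive integer equals $\mu_b$ for at most two values of $b$. Hence
$$
1-\mathrm{Pow}_\theta\le18\sum_{\mu\ge1}2^{-(\gamma-4)\mu/6},
$$
which is at most $\eta$ for sufficiently large $\gamma=\gamma(\alpha,\eta)$.

*The lower bound.* Take $\theta=(\Delta,0,\dots,0)$ with $\Delta^2=4\ln(3K)/n$. By a union bound, the CRT errs with probability at most $Ke^{-n\Delta^2/4}=1/3$. So the competing procedure must certify with probability at least $1-\eta$.

Raising any $\theta_k$, $k\ge2$, to $\Delta$ creates a tie and lowers this probability to at most $\alpha$. Let $N_k$ be the number of units assigned to arm $k$, and let $\mathrm{kl}$ denote binary relative entropy. The chain rule and data processing inequality for relative entropy (Kaufmann, Cappé and Garivier, 2016, Lemma 1) give
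$$
\mathbb E_\theta[N_k]\,\Delta^2/2\ge\mathrm{kl}(1-\eta,\alpha).
$$
Summing over $k\ge2$, the budget is at least $(K-1)\,n\,\mathrm{kl}(1-\eta,\alpha)/(2\ln(3K))\ge cT/\log_2K$. ∎
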